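\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GO}{\mathbf{GO}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{How many lifetimes per group are needed to test\\
the Gompertz law under unknown censoring?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifetimes often come in many small groups, each with its own mortality parameters. We ask whether such data allow one to test that every group has a Gompertz hazard $ae^{bt}$, with $a>0$ and $b$ real. The age range is bounded, and censoring is independent, with an unknown distribution that may vary between groups. The answer changes at group size eight. For groups of at most seven individuals, we construct two random populations of groups that generate exactly the same distribution of the data, although every group is Gompertz in the first and no group is Gompertz in the second. Hence no test is uniformly consistent, however many groups are observed. For $k$ groups of size $m\ge8$, we give a characterisation-based permutation test that holds its level in finite samples for all parameters and all censoring distributions. Against alternatives with lifetime hazards bounded above and below and bounded censoring hazards, it detects root mean square $L^2$ departures of the cumulative hazards of order $m^{-1/2}k^{-1/4}$. This rate is optimal for all $k\ge1$ and $m\ge8$, even if the parameters are known and no individual is lost to follow-up. If ages at death are recorded only in finitely many classes, no fixed group size suffices.
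\end{abstract}

\section{Introduction}\label{sec:intro}

The law of Gompertz \cite{Gom} states that the force of mortality depends exponentially on age. In biology and demography it is a statement about a homogeneous population. Different strains, treatments or cohorts may all obey it, each with its own initial mortality and its own rate of ageing.

Dobler and Ebner \cite{DE} developed a test of fit to the Gompertz family for one large uncensored sample. Their analysis of fruitflies exposes a further problem. The flies come from five experimental groups of size 25. Most tests reject the pooled sample, but this may only reflect different parameters in the five groups. Hardly any test rejects a single group, but this may only reflect its size. One would like to add up the evidence from all groups while leaving their parameters free. One would also like to admit censoring, which \cite{DE} lists as an open problem. The number of nuisance parameters then grows with the data, as in \cite{NS}, and none of them can be estimated consistently. It is not clear that the law can be tested at all.

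Tests for parametric hazards under censoring, such as \cite{Hjo,CKL}, are justified in one large population. Approximate conditioning \cite{BJ} likewise relies on an accurate estimate of the parameter. Testing a distributional type from many small samples is a classical problem, see \cite{Pet,KLR}, but there the samples share one shape and invariance removes location and scale. Recent tests for many populations treat the normal and Poisson families \cite{JG,JGU}, and \cite{AS} studies discrete distributions from many sources. The group size that identifies a mixture with a given finite number of components is determined in \cite{VS}. For multinomial data, \cite{McC} relates the smallest sample size admitting an unbiased test to the degree of a separating polynomial. We know of no earlier result that determines the required group size for a lifetime family with a shape parameter and unknown censoring.

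We use the following model. Follow-up ends at a fixed age, which we take as the unit of time. Group $g=1,\ldots,k$ has $m_g$ members. Their lifetimes $X_{g,i}$ have hazard rate $\lambda_g$ on $[0,1]$, and their censoring times $C_{g,i}\in(0,1]$ have a common distribution that may depend on $g$. All these variables are independent. We observe
\[
Y_{g,i}=\min\{X_{g,i},C_{g,i}\},\qquad \delta_{g,i}=\ind\{X_{g,i}\le C_{g,i}\}.
\]
With $\GO=\{t\mapsto ae^{bt}:a>0,\ b\in\R\}$, the hypothesis is
\begin{equation}\label{eq:H0}
H_0:\ \lambda_g\in\GO\quad\text{for every }g=1,\ldots,k.
\end{equation}
The parameters $(a_g,b_g)$ and the censoring distributions are arbitrary, and tests may be randomised. The distribution $GO(\eta,b)$ of \cite{DE} has $a=\eta b$ and $b>0$. We also admit $b\le0$, so we test the form of the hazard and not the sign of its slope. All our negative results use only null distributions with $b>0$.

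Write $\Lambda(t)=\int_0^t\lambda(s)\dd s$ and $G_b(t)=\int_0^te^{bs}\dd s$, and let $\|\cdot\|$ be the norm of $L^2[0,1]$. We measure lack of fit by
\[
d(\lambda)=\inf_{a>0,\,b\in\R}\|\Lambda-aG_b\|.
\]
Let $P_{\lambda,\mu}$ be the distribution of $(Y,\delta)$ when the censoring time has hazard rate $\mu$ on $[0,1)$ and its remaining mass at $1$. For $K>1$ put
\[
\mathcal P_K=\{P_{\lambda,\mu}:\ 1/K\le\lambda\le K,\ 0\le\mu\le K\}.
\]
Throughout, $0<\alpha<1-\beta<1$. For $k$ groups of size $m$, let $\eps^*(k,m)$ be the infimum of all $\eps>0$ for which some level $\alpha$ test of \eqref{eq:H0} has power at least $1-\beta$ whenever all groups have distributions in $\mathcal P_K$ and $k^{-1}\sum_gd(\lambda_g)^2\ge\eps^2$. Our main result determines its order for all $k$ and $m$.

\begin{theorem}\label{thm:main}
For all $k\ge1$ and $m\ge1$,
\[
\eps^*(k,m)\asymp
\begin{cases}
1,& m\le7,\\
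m^{-1/2}k^{-1/4},& m\ge8,
\end{cases}
\]
where the implied positive constants depend only on $K$, $\alpha$ and $\beta$.
\end{theorem}

Thus, with seven individuals per group, some departures of fixed size remain invisible however many groups are observed. With eight, the $2k$ unknown parameters and the $k$ unknown censoring distributions do not affect the rate at all.

Section~\ref{sec:char} gives a quantitative characterisation of the Gompertz law that is free of the parameters, and the resulting statistic. Section~\ref{sec:null} calibrates it by permutation, and Section~\ref{sec:cons} shows that its rate is optimal. Section~\ref{sec:seven} contains the impossibility theorem for seven individuals, a consequence for unbiased tests in a single sample, and the case of life tables. Section~\ref{sec:disc} discusses limitations and open problems. The proofs are in the appendices.

\section{Characterisation by a head start and the test statistic}\label{sec:char}

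Take two members of a group, with observations $(Y_1,\delta_1)$ and $(Y_2,\delta_2)$, and fix $h\in[0,1/2]$. We give the second member a head start of $h$, that is, we compare the first at age $r$ with the second at age $r+h$. Put
\[
(R,\sigma)=
\begin{cases}
(Y_2-h,\,1),&\text{if }\delta_2=1\text{ and }0<Y_2-h<Y_1,\\
(Y_1,\,0),&\text{if }\delta_1=1\text{ and }Y_1<Y_2-h.
\end{cases}
\]
The pair is called \emph{informative} if one of these cases occurs. Then $R$ is the time of the first death, and the label $\sigma$ says whether the older member died.

For two pairs $i$ and $j$ with the same head start, define $\psi_{ij}\in L^2[0,1]$ by
\[
\psi_{ij}(s)=(\sigma_i-\sigma_j)\big(\ind\{R_i\le s\}-\ind\{R_j\le s\}\big)
\]
if both are informative, and by $\psi_{ij}=0$ otherwise. Note that $\|\psi_{ij}\|\le1$. For two disjoint pairs from the same group let $\Delta(h)=\|\E\psi_{12}\|^2$.

\begin{theorem}\label{thm:char}
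\begin{enumerate}
\item[(a)] Let $\lambda(t)=ae^{bt}$. Given that a pair is informative, $\sigma$ is independent of $R$ and equals $1$ with probability $e^{bh}/(1+e^{bh})$. This holds for arbitrary, possibly different, censoring distributions of the two members.
\item[(b)] For each $K>1$ there is $c_K>0$ such that, for every $P_{\lambda,\mu}\in\mathcal P_K$, the set
\[
\{h\in[0,1/2]:\ \Delta(h)\ge c_K\,d(\lambda)^2\}
\]
has Lebesgue measure at least $1/16$.
\item[(c)] For $P_{\lambda,\mu}\in\mathcal P_K$ the following are equivalent: $\lambda$ agrees almost everywhere with a member of $\GO$; $\Delta=0$ almost everywhere; $d(\lambda)=0$.
\end{enumerate}
\end{theorem}

Part (a) rests on the classical fact that a shift of age multiplies a Gompertz hazard by a constant; see \cite{MO}, Chapter 10, for functional equations of this family. The function $\E\psi_{12}$ is a difference of cross products of weighted cumulative hazards, of the type used by Gill and Schumacher \cite{GS} to check proportional hazards. The optimal rate requires the quantitative statement (b).

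To form the statistic, fix an integer $J\ge1$ and assume $m_g\ge8$ for all $g$. Without looking at the data, divide group $g$ into
\[
J_g=\min\{J,\lfloor m_g/8\rfloor\}\quad\text{blocks of}\quad n_g=\lfloor m_g/(2J_g)\rfloor\ge4\quad\text{pairs},
\]
and discard any remaining individuals. Each block $\ell$ receives its own independent head start $h_\ell$, uniform on $[0,1/2]$. If the block has $n_\ell$ pairs, put
\[
U_\ell=\frac{(n_\ell-4)!}{n_\ell!}\sum_{i_1,i_2,i_3,i_4\text{ distinct}}
\langle\psi_{i_1i_2},\psi_{i_3i_4}\rangle .
\]
This estimates $\Delta(h_\ell)$ without bias, and each summand uses eight individuals. We reject $H_0$ for large values of
\[
T=\sum_\ell n_\ell U_\ell,
\]
where the sum runs over the blocks of all groups. Neither parameter estimation nor numerical integration is needed. Indeed, for four informative pairs,
\[
\langle\psi_{12},\psi_{34}\rangle=\tfrac12(\sigma_1-\sigma_2)(\sigma_3-\sigma_4)
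\big(|R_1-R_4|+|R_2-R_3|-|R_1-R_3|-|R_2-R_4|\big),
\]
which is a kernel of distance covariance type \cite{SRB}.

\section{Null distribution and permutation procedure}\label{sec:null}

Theorem~\ref{thm:char}(a) leads to the following procedure.
\begin{enumerate}
\item[(1)] Form the blocks, draw the head starts and compute $T$.
\item[(2)] Independently in each block, permute the labels of the informative pairs uniformly at random, keeping the times $R_i$ fixed. Call the resulting statistic $T^*$.
\item[(3)] Reject $H_0$ if $\widehat p=\PP^*(T^*\ge T)\le\alpha$, where $\PP^*$ refers to the permutations only.
\end{enumerate}

\begin{theorem}\label{thm:level}
Under $H_0$ we have $\PP(\widehat p\le\alpha)\le\alpha$ for all $k$ and $J$, all group sizes $m_g\ge8$, all parameters and all censoring distributions.
\end{theorem}

The proof uses only that the collection of censoring times is independent of the lifetimes. It also covers the Monte Carlo $p$-value $(1+\sum_{j=1}^B\ind\{T_j^*\ge T\})/(B+1)$ based on $B$ repetitions of step (2).

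\section{Consistency and optimality}\label{sec:cons}

For groups of unequal sizes, we measure the total departure from $H_0$ by
\[
D=\sum_{g=1}^km_g\,d(\lambda_g)^2 .
\]

\begin{theorem}\label{thm:power}
Let $J\ge128/\beta$. There is a constant $C=C(K,\alpha,\beta,J)$ with the following property. If all groups have size at least eight and distributions in $\mathcal P_K$, and if $D\ge C\sqrt k$, then $\PP(\widehat p\le\alpha)\ge1-\beta$.
\end{theorem}

The hazards need not be smooth. The departures may point in different directions in different groups, and they may be confined to some of the groups. The next result shows that the order $\sqrt k$ cannot be lowered.

\begin{theorem}\label{thm:lower}
Let $\lambda_0\in\GO$ take values in $(1/K,K)$ on $[0,1]$. There is $c=c(\lambda_0,K,\alpha,\beta)>0$ such that the following holds for all $k$ and all group sizes $m_g\ge1$. If a test rejects with probability at most $\alpha$ when all groups have distribution $P_{\lambda_0,0}$, then its power is less than $1-\beta$ at some configuration $P_{\lambda_1,0},\ldots,P_{\lambda_k,0}\in\mathcal P_K$ with $D\ge c\sqrt k$.
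\end{theorem}

\section{Groups of at most seven individuals}\label{sec:seven}

Our statistic needs eight individuals because it squares an identity involving four. This alone does not exclude a more economical test, since there may be other identities, and nonnegative polynomials need not be sums of squares. The following theorem excludes all tests at once. Distances between functions are uniform distances on $[0,1]$.

\begin{theorem}\label{thm:seven}
Let $\lambda_0(t)=a_0e^{b_0t}$ belong to $\GO$. Let $\lambda^*>0$ and $\tau>\max\{\lambda_0,\lambda^*\}$ be continuous functions on $[0,1]$, and let $\eps>0$. There are probability distributions $\Pi_0$ and $\Pi_1$ on pairs $(\lambda,\mu)$ of positive continuous hazard rates such that
\begin{equation}\label{eq:match}
\int P_{\lambda,\mu}^{\otimes m}\dd\Pi_0=\int P_{\lambda,\mu}^{\otimes m}\dd\Pi_1\qquad\text{for all }m\le7,
\end{equation}
and the following hold.
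\begin{enumerate}
\item[(i)] Under $\Pi_0$, almost surely $\lambda\in\GO$, with both parameters within $\eps$ of $(a_0,b_0)$.
\item[(ii)] Under $\Pi_1$, almost surely $\lambda\notin\GO$, and $\lambda$ is within $\eps$ of $\lambda_0$ or of $\lambda^*$. It is within $\eps$ of $\lambda^*$ with positive probability.
\item[(iii)] Under both distributions, almost surely $\lambda+\mu$ is within $\eps$ of $\tau$.
\end{enumerate}
\end{theorem}

The shape $\lambda^*$ is arbitrary. For example, a positive fraction of groups with a bathtub hazard can be hidden completely. The choice $\lambda^*=\lambda_0$, with $\tau$ slightly above $\lambda_0$, shows that arbitrarily light censoring is enough for \eqref{eq:match}. Within each group the censoring is independent, so every single $P_{\lambda,\mu}$ does determine $\lambda$.

Matching the moments of two priors is a standard route to lower bounds, see for example \cite{LNS}. Here infinitely many moments have to agree exactly. We multiply a Gompertz hazard by a random polynomial. An identity for symmetric polynomials in seven variables, Lemma~\ref{lem:alg}, converts all nonlinear effects of this factor into linear ones, and we cancel those by adjusting its mean.

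\begin{corollary}\label{cor:notest}
For each $K>1$ there are $\eps_0,c_0>0$ with the following property. If all groups have size at most seven, then every level $\alpha$ test of $H_0$ has power at most $\alpha/(1-e^{-c_0k})$ at some configuration in $\mathcal P_K$ for which no group is Gompertz and $k^{-1}\sum_gd(\lambda_g)^2\ge\eps_0^2$.
\end{corollary}

\begin{remark}
The corollary concerns tests against general alternatives. Particular alternatives can be detected with smaller groups. For instance, if all groups have the same distribution, then $\E\psi_{12}$ can be estimated from groups of four.
\end{remark}

The same threshold governs the one-sample problem. Recall that a level $\alpha$ test is unbiased if its power is at least $\alpha$ at every alternative. The simulations in \cite{DE} include rejection rates well below the level under a Weibull alternative, so it is natural to ask when such bias can be avoided.

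\begin{corollary}\label{cor:unbiased}
Consider one sample of size $m$ from $P_{\lambda,\mu}$, where $\lambda$ and $\mu$ are unknown positive continuous functions on $[0,1]$. If $m\le7$, every unbiased level $\alpha$ test of $\lambda\in\GO$ has power identically equal to $\alpha$. If $m\ge8$, there is a randomised test with rejection probability $\alpha$ for all $\lambda\in\GO$ and greater than $\alpha$ for all $\lambda\notin\GO$.
\end{corollary}

The second data example of \cite{DE} comes from a life table. For data of this kind there is no threshold, even without censoring. The reason is that the class probabilities satisfy no nontrivial polynomial equation, an obstruction that also appears in \cite{McC}, Example 2.

\begin{proposition}\label{prop:table}
Let $0<t_1<\ldots<t_q\le1$, and suppose that we observe only which of the resulting $q+1$ age classes contains each lifetime. For every $m$ and every hazard rate $\lambda^*$ there are finitely supported distributions $\Pi_0$ and $\Pi_1$ of the hazard rate that generate the same distribution for a group of size $m$, where $\Pi_0$ is concentrated on Gompertz hazards with $b>0$ and $\Pi_1(\{\lambda^*\})>0$.
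\end{proposition}

For $q\ge3$, almost all vectors of class probabilities are not of Gompertz form. By the proposition, any of them can occur in a positive fraction of the groups without leaving a trace in the data.

\section{Discussion and outlook}\label{sec:disc}

Under unknown group-specific censoring, eight lifetimes per group are necessary and sufficient for testing the Gompertz law uniformly against the alternatives considered here. A logarithmic change of time turns a power hazard into an exponential one. The results therefore carry over to Weibull lifetimes followed between two fixed positive ages, with any real exponent admitted and with distances measured on the logarithmic scale.

The results have several limitations. The construction in Theorem~\ref{thm:seven} uses the freedom of the censoring distributions. If it is known that nobody is lost to follow-up, Theorems~\ref{thm:power} and~\ref{thm:lower} still give the optimal rate for $m\ge8$, but we have not determined whether smaller groups suffice. Our constants are not optimised, and we have not studied the power by simulation. The outcome of the test depends on the pairing and on the random head starts.

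The natural next question is the threshold for larger families, such as the Gompertz--Makeham law or log-polynomial hazards of higher degree. Lemma~\ref{lem:mom} does not depend on the Gompertz form, but Lemma~\ref{lem:alg} does, and a sharp answer seems to require a new idea.

\begin{thebibliography}{99}
\bibitem{AS} M.~Aliakbarpour and S.~Silwal. Testing properties of multiple distributions with few samples. arXiv:1911.07324, 2019.
\bibitem{BJ} R.~F. Barber and L.~Janson. Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Ann. Statist.}, 50:2514--2544, 2022.
\bibitem{BKS} T.~B. Berrett, I.~Kontoyiannis, and R.~J. Samworth. Optimal rates for independence testing via $U$-statistic permutation tests. \emph{Ann. Statist.}, 49:2457--2490, 2021.
\bibitem{CKL} S.~U. Can, E.~V. Khmaladze, and R.~J.~A. Laeven. Goodness-of-fit testing for point processes in large populations. arXiv:2605.15814, 2026.
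\bibitem{DE} D.~Dobler and B.~Ebner. Is the Gompertz family a good fit to your data? arXiv:2302.01639, 2023.
\bibitem{GS} R.~Gill and M.~Schumacher. A simple test of the proportional hazards assumption. \emph{Biometrika}, 74:289--300, 1987.
\bibitem{Gom} B.~Gompertz. On the nature of the function expressive of the law of human mortality, and on a new mode of determining the value of life contingencies. \emph{Philos. Trans. Roy. Soc. London}, 115:513--583, 1825.
\bibitem{Hjo} N.~L. Hjort. Goodness of fit tests in models for life history data based on cumulative hazard rates. \emph{Ann. Statist.}, 18:1221--1258, 1990.
\bibitem{IS} Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{JG} M.~D. Jim\'enez-Gamero. Testing normality of a large number of populations. \emph{Statist. Papers}, 65, 2024.
\bibitem{JGU} M.~D. Jim\'enez-Gamero and J.~de U\~na-\'Alvarez. Testing Poissonity of a large number of populations. \emph{TEST}, 33, 2024.
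\bibitem{KLR} A.~M. Kagan, Yu.~V. Linnik, and C.~R. Rao. \emph{Characterization Problems in Mathematical Statistics}. Wiley, 1973.
\bibitem{KBW} I.~Kim, S.~Balakrishnan, and L.~Wasserman. Minimax optimality of permutation tests. \emph{Ann. Statist.}, 50:225--251, 2022.
\bibitem{LNS} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113:221--253, 1999.
\bibitem{MO} A.~W. Marshall and I.~Olkin. \emph{Life Distributions}. Springer, 2007.
\bibitem{McC} A.~McCormack. On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259, 2025.
\bibitem{NS} J.~Neyman and E.~L. Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica}, 16:1--32, 1948.
\bibitem{Pet} A.~A. Petrov. Verification of statistical hypotheses on the type of a distribution based on small samples. \emph{Theory Probab. Appl.}, 1, 1956.
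\bibitem{SRB} G.~J. Sz\'ekely, M.~L. Rizzo, and N.~K. Bakirov. Measuring and testing dependence by correlation of distances. \emph{Ann. Statist.}, 35:2769--2794, 2007.
\bibitem{VS} R.~A. Vandermeulen and C.~D. Scott. An operator theoretic approach to nonparametric mixture models. \emph{Ann. Statist.}, 47:2704--2733, 2019.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proofs for Sections \ref{sec:char} to \ref{sec:cons}}

Throughout, $y(t)=\PP(Y>t)$. By the independence of lifetime and censoring time,
\begin{equation}\label{eq:sub}
\PP(Y\in\mathrm dt,\ \delta=1)=\lambda(t)y(t)\dd t,\qquad 0<t<1.
\end{equation}
Under $P_{\lambda,\mu}$ we have $y(t)=\exp(-\int_0^t(\lambda+\mu))$ for $t<1$.

\begin{proof}[Proof of Theorem \ref{thm:char}]
(a) Let $y_1,y_2$ belong to the two members, and put $w_h(r)=y_1(r)y_2(r+h)$. By \eqref{eq:sub}, the subdensities of $R$ on the events $\{\sigma=1\}$ and $\{\sigma=0\}$ are
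\begin{equation}\label{eq:pair}
w_h(r)\lambda(r+h)\quad\text{and}\quad w_h(r)\lambda(r),\qquad 0<r<1-h.
\end{equation}
For $\lambda(t)=ae^{bt}$ the first is $e^{bh}$ times the second. This proves (a).

(b) All implied constants depend only on $K$. For a function, $O(\eps)$ refers to the $L^2$ norm on the stated interval. We show that, for every $\eps>0$,
\begin{equation}\label{eq:claim}
\text{if }\mathcal H=\{h\in[0,\tfrac12]:\Delta(h)\le\eps^2\}\text{ has measure at least }\tfrac7{16},\text{ then }d(\lambda)\le C_K\eps.
\end{equation}
For $d(\lambda)>0$, the choice $\eps=d(\lambda)/(2C_K)$ then gives (b). For $d(\lambda)=0$ there is nothing to prove.

\emph{Step 1: an approximate functional equation.} Let $A_h(s)$ and $B_h(s)$ be the integrals over $[0,s]$ of the two functions in \eqref{eq:pair}, and let $\bar A_h,\bar B_h$ be their values at $s=1-h$. Then
\[
\E\psi_{12}(s)=2\big(A_h(s)\bar B_h-B_h(s)\bar A_h\big),\qquad 0\le s\le1-h.
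\]
We have $\bar B_h\ge e^{-4K}/(2K)$ and $c_h:=\bar A_h/\bar B_h\in[K^{-2},K^2]$. Hence, for $h\in\mathcal H$, the function $E_h=A_h-c_hB_h$ is $O(\eps)$ on $[0,1-h]$. The function $1/w_h$ is bounded by $e^{4K}$ and has Lipschitz constant at most $4Ke^{4K}$. Integration by parts gives
\begin{equation}\label{eq:fe}
\Lambda(s+h)-\Lambda(h)-c_h\Lambda(s)=\int_0^s\frac{\mathrm dE_h}{w_h}
=\frac{E_h(s)}{w_h(s)}-\int_0^sE_h\Big(\frac1{w_h}\Big)'\dd r=O(\eps)
\end{equation}
on $[0,1-h]$, for every $h\in\mathcal H$.

\emph{Step 2: an interval of shifts.} Let $h\in[1/6,1/2]$. The set $[0,1/2]\setminus\mathcal H$ has measure at most $1/16<h/2$, so $h=h_1+h_2$ with $h_1,h_2\in\mathcal H$. Apply \eqref{eq:fe} with shift $h_1$ at $s+h_2$, and then with shift $h_2$ at $s$. This gives
\begin{equation}\label{eq:fe2}
\Lambda(s+h)=u_h+v_h\Lambda(s)+O(\eps)\quad\text{on }[0,1-h]
\end{equation}
for some $(u_h,v_h)\in\R\times[K^{-4},K^4]$. We choose the least squares solution in this set. Since $\Lambda$ is strictly increasing, it is unique and depends continuously on $h$.

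\emph{Step 3: a differential equation.} Fix a smooth probability density $\rho$ with compact support in $(1/6,1/4)$, and put $M(s)=\int\rho(h)\Lambda(s+h)\dd h$ for $s\in[0,3/4]$. Integrating \eqref{eq:fe2} against $\rho$ and against $-\rho'$ yields
\[
M=u+v\Lambda+O(\eps),\qquad M'=\tilde u+\tilde v\Lambda+O(\eps)\qquad\text{on }[0,3/4],
\]
with constants $u,\tilde u\in\R$, $v\in[K^{-4},K^4]$ and $\tilde v=O(1)$. For $b=\tilde v/v=O(1)$, the function $M'-bM$ is therefore a constant plus $O(\eps)$. By variation of constants, $M$ is within $O(\eps)$ of the space $V_b=\operatorname{span}\{1,G_b\}$. Hence $\Lambda=f+O(\eps)$ on $[0,3/4]$ for some $f\in V_b$.

The space $V_b$ is translation invariant, because $G_b(s+h)=G_b(h)+e^{bh}G_b(s)$. So \eqref{eq:fe2} with $h=1/4$ gives $\Lambda=\tilde f+O(\eps)$ on $[1/4,1]$ for some $\tilde f\in V_b$. On any fixed interval, the $L^2$ norm of an element of $V_b$ is equivalent to the norm of its two coefficients, uniformly for bounded $b$. As $f-\tilde f=O(\eps)$ on $[1/4,3/4]$, it follows that $\|\Lambda-f\|=O(\eps)$.

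\emph{Step 4: the constant term.} Write $f=f_0+aG_b$. Since $\mathcal H$ has measure at least $7/16$, it contains a point $h$ with $|\Lambda(h)-f(h)|=O(\eps)$. For this $h$, \eqref{eq:fe} gives
\[
f(s+h)-f(h)-c_hf(s)=a(e^{bh}-c_h)G_b(s)-c_hf_0=O(\eps)\quad\text{on }[0,1/2].
\]
The equivalence of norms shows that $f_0=O(\eps)$, so $\|\Lambda-aG_b\|=O(\eps)$. If $a>0$, this proves \eqref{eq:claim}. If $a\le0$, use $d(\lambda)\le\|\Lambda\|\le\|\Lambda-aG_b\|$.

(c) By (a), a Gompertz hazard has $\Delta\equiv0$. By (b), $\Delta=0$ almost everywhere implies $d(\lambda)=0$. Finally, suppose that $a_nG_{b_n}\to\Lambda$ in $L^2[0,1]$. If $b_n\to\infty$ along a subsequence, the limit is zero, and if $b_n\to-\infty$, it is constant. Both are impossible because $\Lambda$ is strictly increasing. Thus $(b_n)$, and then $(a_n)$, is bounded, and $\Lambda=aG_b$ with $a>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:level}]
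Condition on all censoring times and head starts, so that the pairs are independent. Condition further on which pairs are informative and on their times $R_i$. By Theorem~\ref{thm:char}(a), the labels are now independent, and identically distributed within each block. Their joint distribution is thus invariant under the group of permutations in step (2). The claim is the usual validity of a randomisation test.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
We control the permutation distribution by two moments, as in \cite{BKS,KBW}. Consider a block of $n\ge4$ pairs. Two independent, uniformly chosen quadruples of distinct indices share an index with probability at most $16/n$. They share at least two indices with probability at most $72/(n(n-1))\le96/n^2$.

Exchanging the labels of two informative pairs $i,j$ changes the sign of $\psi_{ij}$, and $\psi_{ij}=0$ if either pair is not informative. Hence $\E^*U_\ell^*=0$. If two quadruples share at most one index, then one of the four factors $\psi$ in the product of their summands has no index in common with the others. The same exchange shows that this product has permutation mean zero. All remaining products are at most $1$ in modulus. So $\E^*(nU_\ell^*)^2\le96$ for all data, and $\E^*(T^*)^2\le96Jk$. By Markov's inequality,
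\begin{equation}\label{eq:reject}
T\ge(96Jk/\alpha)^{1/2}\quad\text{implies}\quad\widehat p\le\alpha.
\end{equation}

Next condition on the head starts, and write $\Delta_\ell$ for the conditional mean of $U_\ell$. Summands with disjoint quadruples are independent. If two quadruples share exactly one index, each summand has a factor $\psi$ that is independent of everything else. Integrating out these two factors bounds the covariance by $\Delta_\ell$. Hence $T$ has conditional mean $M=\sum_\ell n_\ell\Delta_\ell$ and conditional variance at most $16M+96Jk$. Thus
\begin{equation}\label{eq:cheb}
\PP\big(T<M/2\mid(h_\ell)\big)\le\frac{64}{M}+\frac{384Jk}{M^2}.
\end{equation}

It remains to bound $M$ from below. For a block $\ell$ of group $g$ put $x_\ell=n_gd(\lambda_g)^2$, and let $x=\sum_\ell x_\ell$. Then $x\ge D/4$. By Theorem~\ref{thm:char}(b), $M\ge c_K\sum_\ell x_\ell Z_\ell$ with independent Bernoulli variables $Z_\ell$ of mean at least $1/8$. If $J_g=J$, then $x_\ell\le x/J$. Otherwise $n_g\le7$, and $d(\lambda_g)\le K$ gives $x_\ell\le7K^2$. By Chebyshev's inequality,
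\[
\PP\Big(\sum_\ell x_\ell Z_\ell<\frac x{16}\Big)\le\frac{64\max_\ell x_\ell}{x}
\le64\max\Big\{\frac1J,\frac{28K^2}{D}\Big\}\le\frac\beta2
\]
if $C$ is large enough. Outside this event, $M\ge c_KC\sqrt k/64$. For large $C$, the right-hand side of \eqref{eq:cheb} is then at most $\beta/2$, and $M/2$ exceeds the threshold in \eqref{eq:reject}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use the classical method of random signs, see \cite{IS}. Fix a smooth probability density $\rho$ with compact support in $(0,1/3)$. For small $|\eps|$ define
\[
\Lambda^\eps=\Lambda_0-\log(1+\eps\rho').
\]
Its derivative $\lambda^\eps$ takes values in $[1/K,K]$. The survival function $e^{-\Lambda_0}(1+\eps\rho')$ is affine in $\eps$. So $P_{\lambda^\eps,0}$ has density $1+\eps u$ with respect to $P_{\lambda_0,0}$, where $u$ is a fixed bounded function with mean zero. Let $v$ be its variance.

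The linear functionals $L_i(\Lambda)=-\int_0^1\rho'(t-i/3)\Lambda(t)\dd t$, $i=0,1,2$, are continuous on $L^2[0,1]$. The functional $L_0L_2-L_1^2$ is Lipschitz on bounded sets and vanishes at every $aG_b$. At $\Lambda^\eps$ it equals $\eps L_2(\Lambda_0)\|\rho'\|^2+O(\eps^2)$, where $L_2(\Lambda_0)>0$. Hence $d(\lambda^\eps)\ge c_1|\eps|$ for small $|\eps|$ and some $c_1>0$.

For a small $\gamma>0$ put $\eps_g^2=\gamma/(m_g\sqrt k)$, and let $\lambda_g=\lambda^{\pm\eps_g}$ with independent fair signs. Every such configuration has $D\ge c_1^2\gamma\sqrt k$. Under the simple null hypothesis, the likelihood ratio of the mixture has second moment
\[
\prod_{g=1}^k\frac{(1+\eps_g^2v)^{m_g}+(1-\eps_g^2v)^{m_g}}2
\le\prod_{g=1}^k\cosh(m_g\eps_g^2v)\le e^{\gamma^2v^2/2}.
\]
The average power is therefore at most $\alpha+(e^{\gamma^2v^2/2}-1)^{1/2}$, which is less than $1-\beta$ for small $\gamma$.
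\end{proof}

\section{Proofs for Section \ref{sec:seven} and of Theorem \ref{thm:main}}

For $t=(t_1,\ldots,t_7)$ and $I\subseteq\{1,\ldots,7\}$ write $t_I=(t_i)_{i\in I}$ and
\[
p_r(t_I)=\sum_{i\in I}t_i^r,\qquad s_r(t)=\sum_{i=1}^7t_i^r,\qquad
S_I(t)=\big(|I|,\,p_1(t_I),\,s_1(t),\ldots,s_7(t)\big)\in\R^9.
\]
In particular, $p_0(t_I)=|I|$. Let $\mathcal E=\{0,2,3,4,6\}$. The next lemma is where the number seven enters.

\begin{lemma}\label{lem:alg}
Let $\phi_0=0$, and for $j=1,\ldots,7$ let $\phi_j$ be a real symmetric polynomial in $j$ variables. Then there are real polynomials $Q_r$, $r\in\mathcal E$, in nine variables such that
\begin{equation}\label{eq:alg}
\phi_{|I|}(t_I)=\sum_{r\in\mathcal E}Q_r\big(S_I(t)\big)\,p_r(t_I)
\qquad\text{for all }I\subseteq\{1,\ldots,7\}\text{ and }t\in\R^7.
\end{equation}
\end{lemma}

\begin{proof}
Fix $I$, and abbreviate $j=|I|$ and $p_r=p_r(t_I)$. Let $\mathcal R$ be the ring of polynomials that are symmetric in $t_I$ and, separately, in $t_{I^c}$. Let $\mathcal S$ be the subalgebra generated by $p_1,s_1,\ldots,s_7$. It contains all symmetric polynomials in $t$. We claim that
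\begin{equation}\label{eq:module}
\mathcal R=\mathcal S+\mathcal Sp_2+\mathcal Sp_3+\mathcal Sp_4+\mathcal Sp_6 .
\end{equation}
Since $p_r(t_{I^c})=s_r-p_r$, neither side changes when $I$ is replaced by $I^c$. We may therefore assume $j\le3$.

Let $\mathcal I$ be the ideal of $\mathcal R$ generated by $p_1,s_1,\ldots,s_7$. It suffices to show that $1,p_2,p_3,p_4,p_6$ span the vector space $\mathcal R/\mathcal I$. Indeed, a homogeneous element of $\mathcal R$ is then a linear combination of these five polynomials, plus a sum of generators of $\mathcal I$ multiplied by homogeneous elements of $\mathcal R$ of smaller degree. Induction on the degree gives \eqref{eq:module}.

The algebra $\mathcal R$ is generated by the coefficients of
\[
E(z)=\prod_{i\in I}(1+t_iz)\qquad\text{and}\qquad\tilde E(z)=\prod_{i\notin I}(1+t_iz).
\]
We now compute modulo $\mathcal I$. Newton's identities give $E\tilde E=1$. Moreover, $E(z)=1+xz^2+wz^3$, where $x$ and $w$ are the second and third elementary symmetric polynomials in $t_I$. Consequently
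\[
\tilde E(z)=\frac1{E(z)}=1-xz^2-wz^3+x^2z^4+2xw\,z^5+(w^2-x^3)z^6+\cdots,
\]
and $x,w$ generate $\mathcal R/\mathcal I$. They satisfy
\begin{equation}\label{eq:rel}
xw=0,\qquad w^2=x^3 .
\end{equation}
For $j=3$ this holds because $\tilde E$ has degree at most four. For $j=2$ it holds because $w=0$ and $\tilde E$ has degree at most five. For $j\le1$ we have $x=w=0$.

From \eqref{eq:rel} we get $x^4=w^3=0$, so $1,x,w,x^2,x^3$ span $\mathcal R/\mathcal I$. By Newton's identities and \eqref{eq:rel},
\[
p_2=-2x,\qquad p_3=3w,\qquad p_4=2x^2,\qquad p_6=3w^2-2x^3=x^3 .
\]
This proves \eqref{eq:module}.

For each $j=1,\ldots,7$, apply \eqref{eq:module} to $\phi_j(t_1,\ldots,t_j)$ and write $1=p_0/j$. After relabelling the variables, this gives \eqref{eq:alg} for all $I$ of size $j$, with polynomials that depend on $j$. Lagrange interpolation in the first coordinate of $S_I$ combines them into polynomials that work for all $j$. For $I=\emptyset$, both sides of \eqref{eq:alg} vanish.
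\end{proof}

The second lemma says that the first moments of a positive measure can be prescribed freely, with the higher moments unchanged, at a quadratic cost in total mass.

\begin{lemma}\label{lem:mom}
Let $\Xi\subset\R^{N+1}$ be bounded and open with $0\in\Xi$. There are a constant $C_\Xi$ and finite measures $\nu_\omega$ on $\Xi$, depending measurably on $\omega\in\R^{N+1}$, with the following properties. Each $\nu_\omega$ has a Lebesgue density that is at least $1/2$ on $\Xi$, and
\[
\nu_\omega(\Xi)\le C_\Xi(1+|\omega|^2),\qquad\int\xi\,\nu_\omega(\mathrm d\xi)=\omega,\qquad
\int\xi^\kappa\,\nu_\omega(\mathrm d\xi)=\int_\Xi\xi^\kappa\dd\xi
\]
for all multi-indices $\kappa$ with $2\le|\kappa|\le7$.
\end{lemma}

\begin{proof}
The monomials are linearly independent in $L^2(\Xi)$. So there are polynomials $f_\kappa$ with $\int_\Xi f_\kappa(\xi)\xi^{\kappa'}\dd\xi=\ind\{\kappa=\kappa'\}$ for $|\kappa|,|\kappa'|\le7$. Put $\omega'=\omega-\int_\Xi\xi\dd\xi$ and $L=C(1+|\omega'|^2)$, with $C\ge2$ to be chosen.

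Let $\nu'$ be $L$ times the uniform distribution on the ball with centre $\omega'/L$ and radius $1/L$. Its first moment is $\omega'$. On this ball, $|\xi|\le2/C$ and $L|\xi|^2\le2/C$. Thus the moments $z_\kappa=\int\xi^\kappa\dd\nu'$ satisfy $|z_\kappa|\le2/C$ for $|\kappa|\ge2$. For large $C$, independently of $\omega$, the ball lies in $\Xi$ and the bracket in
\[
\nu_\omega(\mathrm d\xi)=\nu'(\mathrm d\xi)+\Big[1-\sum_{2\le|\kappa|\le7}z_\kappa f_\kappa(\xi)\Big]\ind_\Xi(\xi)\dd\xi
\]
is at least $1/2$ on $\Xi$. This measure has the required moments, and its mass is $L$ plus the volume of $\Xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:seven}]
It suffices to treat $m=7$, since the other cases follow by taking marginals.

\emph{Step 1: what has to be matched.} The sets $\{Y>t\}$ and $\{Y>t,\delta=1\}$, $0\le t<1$, form a $\pi$-system that generates the $\sigma$-field of $(0,1]\times\{0,1\}$ and contains the whole space. By \eqref{eq:sub}, the mixture $\int P_{\lambda,\mu}^{\otimes7}\dd\Pi$ is therefore determined by the functions
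\begin{equation}\label{eq:MI}
\int\prod_{i=1}^7y(t_i)\prod_{i\in I}\lambda(t_i)\dd\Pi,\qquad I\subseteq\{1,\ldots,7\},\quad t\in[0,1)^7.
\end{equation}

\emph{Step 2: a finite-dimensional family.} We may assume that $2\eps$ is smaller than the minima of $\lambda_0$, $\lambda^*$, $\tau-\lambda_0$ and $\tau-\lambda^*$. Identify $\xi\in\R^{N+1}$ with the polynomial $\xi(t)=\sum_{r=0}^N\xi_rt^r$. By the Weierstrass theorem, there are $N\ge6$ and $\xi^*$ such that $\lambda_0(1+\xi^*)$ is within $\eps/2$ of $\lambda^*$. For $\vartheta=(u,v,c_1,\ldots,c_7)\in\R^9$ define
\[
\lambda_{\vartheta,\xi}(t)=\lambda_0(t)e^{u+vt}\big(1+\xi(t)\big),\qquad
\tau_\vartheta(t)=\tau(t)-\sum_{l=1}^7lc_lt^{l-1},\qquad
\mu_{\vartheta,\xi}=\tau_\vartheta-\lambda_{\vartheta,\xi}.
\]
Let $\Theta=(-\varrho,\varrho)^9$, and let $\Xi$ be the union of the open balls of radius $\varrho$ around $0$ and $\xi^*$. Choose $\varrho>0$ so small that the following hold for all $\vartheta\in\Theta$:
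\begin{itemize}
\item $\tau_\vartheta$ is within $\eps$ of $\tau$;
\item $\lambda_{\vartheta,\xi}$ is within $\eps$ of $\lambda_0$ for $\xi$ in the first ball, and within $\eps$ of $\lambda^*$ for $\xi$ in the second;
\item the parameters $(a_0e^u,b_0+v)$ of $\lambda_{\vartheta,0}\in\GO$ are within $\eps$ of $(a_0,b_0)$.
\end{itemize}
Then $\lambda_{\vartheta,\xi}$ and $\mu_{\vartheta,\xi}$ are positive and continuous for $(\vartheta,\xi)\in\Theta\times\Xi$. The corresponding function $y$ equals $\exp(-\int_0^t\tau+\sum_lc_lt^l)$ and does not depend on $\xi$. Up to a factor that is free of $(\vartheta,\xi)$, the integrand in \eqref{eq:MI} is thus
\begin{equation}\label{eq:integrand}
e^{\langle\vartheta,S_I(t)\rangle}\prod_{i\in I}\big(1+\xi(t_i)\big).
\end{equation}

\emph{Step 3: the two distributions.} Define symmetric polynomials
\[
\phi_j(t_1,\ldots,t_j)=\int_\Xi\Big[\prod_{i=1}^j\big(1+\xi(t_i)\big)-1-\sum_{i=1}^j\xi(t_i)\Big]\dd\xi,\qquad0\le j\le7.
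\]
Let $Q_r$, $r\in\mathcal E$, be given by Lemma~\ref{lem:alg}, and let $q\ge1$ bound their degrees. Put
\[
\chi(\vartheta)=\prod_{i=1}^9(\varrho^2-\vartheta_i^2)_+^{2q+1}.
\]
For $\vartheta\in\Theta$ define $\omega(\vartheta)\in\R^{N+1}$ by
\[
\omega_r(\vartheta)=-\frac{\big(Q_r(-\partial)\chi\big)(\vartheta)}{\chi(\vartheta)}\quad\text{for }r\in\mathcal E,\qquad
\omega_r(\vartheta)=0\quad\text{otherwise},
\]
where $\partial$ is the vector of partial derivatives in $\vartheta$. On $\Theta$, every derivative of $\chi$ of order at most $q$ is a polynomial multiple of $\prod_i(\varrho^2-\vartheta_i^2)^{q+1}$. Hence $\chi|\omega|^2$ is bounded. By Lemma~\ref{lem:mom},
\[
\Gamma(\mathrm d\vartheta,\mathrm d\xi)=\chi(\vartheta)\,\nu_{\omega(\vartheta)}(\mathrm d\xi)\dd\vartheta
\]
is a finite positive measure on $\Theta\times\Xi$. Draw $(\vartheta,\xi)$ from its normalisation. Let $\Pi_1$ be the distribution of $(\lambda_{\vartheta,\xi},\mu_{\vartheta,\xi})$, and let $\Pi_0$ be the distribution of $(\lambda_{\vartheta,0},\mu_{\vartheta,0})$.

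Properties (i) and (iii) hold by construction. The vector $\xi$ has a Lebesgue density that is positive on both balls. So $1+\xi(t)$ is almost surely a nonconstant polynomial, and such a polynomial is not of the form $ae^{bt}$. This proves (ii).

\emph{Step 4: cancellation.} As a polynomial in $\xi$, the bracket in the definition of $\phi_j$ contains only monomials of degrees $2$ to $7$. Lemma~\ref{lem:mom} and \eqref{eq:alg} therefore give
\[
\int\Big[\prod_{i\in I}\big(1+\xi(t_i)\big)-1\Big]\nu_\omega(\mathrm d\xi)
=\sum_{r=0}^N\omega_rp_r(t_I)+\sum_{r\in\mathcal E}Q_r\big(S_I(t)\big)p_r(t_I).
\]
Writing $S=S_I(t)$, we obtain
\[
\int e^{\langle\vartheta,S\rangle}\Big[\prod_{i\in I}\big(1+\xi(t_i)\big)-1\Big]\dd\Gamma
=\sum_{r\in\mathcal E}p_r(t_I)\int_{\R^9}e^{\langle\vartheta,S\rangle}
\big[Q_r(S)\chi-Q_r(-\partial)\chi\big]\dd\vartheta .
\]
The function $\chi$ has compact support and $2q$ continuous derivatives, so each integral on the right vanishes by integration by parts. Hence the $\Gamma$-integral of \eqref{eq:integrand} does not change when $\xi$ is replaced by $0$. The functions \eqref{eq:MI} thus agree for $\Pi_0$ and $\Pi_1$, which proves \eqref{eq:match}.
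\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:notest}]
Choose $\lambda_0\in\GO$ with $b_0>0$ and values in $(1/K,K)$. Apply Theorem~\ref{thm:seven} with $\lambda^*=\lambda_0$ and $\tau=\lambda_0+1$. For small $\eps$, both distributions are concentrated on $\mathcal P_K$. By Theorem~\ref{thm:char}(c),
\[
\eps_0^2:=\tfrac12\int d(\lambda)^2\dd\Pi_1>0.
\]
Draw the $k$ groups independently from $\Pi_1$. By \eqref{eq:match}, the data have the same distribution as if the groups were drawn from $\Pi_0$. So the average power of a level $\alpha$ test is at most $\alpha$. Almost surely, no group is Gompertz. Since $d(\lambda)\le K$, Hoeffding's inequality shows that $k^{-1}\sum_gd(\lambda_g)^2\ge\eps_0^2$ with probability at least $1-e^{-c_0k}$, where $c_0=2\eps_0^4/K^4$. Conditionally on this event, the average power is at most $\alpha/(1-e^{-c_0k})$. Some configuration in the event therefore has at most this power.
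\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:unbiased}]
Let $m\le7$, and fix positive continuous $\lambda^*$ and $\mu^*$. Apply Theorem~\ref{thm:seven} with $\tau=\lambda^*+\mu^*$ and an increasing Gompertz hazard $\lambda_0<\tau$. The power of an unbiased test is at least $\alpha$ almost surely under $\Pi_1$, and by \eqref{eq:match} its average is at most $\alpha$. So it equals $\alpha$ almost surely. By (ii) and (iii), it equals $\alpha$ at some pair within $2\eps$ of $(\lambda^*,\mu^*)$. Uniform convergence of the hazards implies convergence of $P_{\lambda,\mu}^{\otimes m}$ in total variation. Letting $\eps\to0$ shows that the power at $(\lambda^*,\mu^*)$ is $\alpha$.

For $m\ge8$, form one block of four pairs with statistic $U\in[-1,1]$, and reject with probability $\alpha+\min\{\alpha,1-\alpha\}U$. Since $\E U=2\int_0^{1/2}\Delta(h)\dd h$, the claim follows from Theorem~\ref{thm:char}(c).
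\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:table}]
The joint distribution of $m$ class labels is an affine function of the vector
\[
V(\lambda)=\Big(\exp\Big(-\sum_{i=1}^q\kappa_i\Lambda(t_i)\Big)\Big)_{1\le|\kappa|\le m},\qquad\kappa\in\mathbb N_0^q .
\]
For a sufficiently large $b>0$, the finitely many numbers $\sum_i\kappa_iG_b(t_i)$, $0\le|\kappa|\le m$, are distinct. The functions $a\mapsto\exp(-a\sum_i\kappa_iG_b(t_i))$, which include the constant function, are then linearly independent on $(0,\infty)$. Thus the vectors $V(ae^{b\,\cdot})$, $a>0$, lie in no affine hyperplane, and their convex hull has an interior point $V_0$. For small $\eps>0$, the point $(1-\eps)V_0+\eps V(\lambda^*)$ also lies in this hull. Writing this point as a finite convex combination of Gompertz vectors gives $\Pi_0$. Writing only $V_0$ in this way gives $\Pi_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
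For equal group sizes, $k^{-1}\sum_gd(\lambda_g)^2=D/(mk)$. Theorem~\ref{thm:lower} therefore bounds $\eps^*(k,m)$ below by a constant multiple of $m^{-1/2}k^{-1/4}$ for all $m$. Theorems~\ref{thm:level} and~\ref{thm:power}, with $J=\lceil128/\beta\rceil$, give the matching upper bound for $m\ge8$.

For $m\le7$, Corollary~\ref{cor:notest} gives $\eps^*(k,m)\ge\eps_0$ as soon as $\alpha/(1-e^{-c_0k})<1-\beta$. The finitely many remaining values of $k$ are covered by the lower bound just stated. Finally, $\eps^*(k,m)\le K$, because $d(\lambda)\le K$ on $\mathcal P_K$.
\end{proof}

\end{document}
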